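\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sub}{\mathcal{A}_{\mathrm{emp}}}
\newcommand{\Gap}{\mathsf{Gap}}
\newcommand{\gap}{\widehat{\mathsf{Gap}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A Short Proof of Nearly Optimal Strong Gap Rates for\\
Differentially Private Stochastic Saddle Point Problems}
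\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Bassily, Guzm\'an and Menart that
Lipschitz convex-concave stochastic saddle point problems admit an
$(\epsilon,\delta)$-differentially private algorithm with strong gap
$\tilde O\big(\frac1{\sqrt n}+\frac{\sqrt d}{n\epsilon}\big)$, given $n$ samples
in dimension $d$. Their proof, and its later extension, rest on recursive
regularization. We use the ordinary proximal point method, doubling the
regularization weight at each step. One application of monotonicity shows that
a step increases the squared residual by at most four times the squared
(rescaled) error of the preceding step, and summing this inequality bounds the
gap. The argument recovers the gradient complexity
$O\big(\min\big\{\frac{n^2\epsilon^{1.5}}{\sqrt d},n^{3/2}\big\}\big)$ for
non-smooth losses, the near linear complexity for smooth losses, and the
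black-box reduction to empirical solvers. It also improves the rate by a factor
of $\sqrt{\log n}$.
\end{abstract}

\section{Introduction}

In a stochastic saddle point problem (SSP), one receives a dataset $S$ of $n$
independent draws from an unknown distribution $\cD$ and seeks to solve
\begin{equation}\label{eq:ssp}
\min_{w\in\cW}\max_{\theta\in\Theta}
\Big\{F_\cD(w,\theta):=\E_{x\sim\cD}[f(w,\theta;x)]\Big\},
\end{equation}
where $f$ is convex in $w$ and concave in $\theta$. Such problems model robust
and fair learning. Since the data in these applications are often personal, it
is natural to ask for a solver that satisfies differential privacy (DP).

An algorithm $\cA$ with output $[\bar w,\bar\theta]$ is judged by its
\emph{strong gap},
\begin{equation}\label{eq:strong}
\Gap(\cA)=\E_{\cA,S}\Big[\max_{\theta\in\Theta}F_\cD(\bar w,\theta)
-\min_{w\in\cW}F_\cD(w,\bar\theta)\Big].
\end{equation}
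Moving the expectation over $S$ inside the maximum and the minimum gives the
smaller \emph{weak gap}. Stability arguments control the weak gap well, because
its comparison points do not depend on the data. In \eqref{eq:strong} they do,
and this is the main difficulty of the problem.

Bassily, Guzm\'an and Menart \cite{BGM23} overcame it and determined the optimal
private rate for the strong gap up to logarithmic factors. Their proof bounds
the gap of certain expected iterates through the weak gap, and passes to the
actual iterates by a vector concentration inequality. It then propagates two
distance bounds by a joint induction, and finally sums the bias of all the
regularizers accumulated along the way. We show that these steps can be avoided.

\subsection{Contributions}

We prove the following form of the main result of \cite{BGM23}. Throughout,
$n\ge2$, $\epsilon\in(0,1]$ and $\delta\in(0,\frac12]$.

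\begin{theorem}\label{thm:main}
Let $\cW\times\Theta\subset\re^d$ be compact and convex with diameter at most
$B$, and let $f(\cdot,\cdot;x)$ be convex-concave and $L$-Lipschitz for every
$x$. There is an $(\epsilon,\delta)$-DP algorithm $\cP$ with
\[
\Gap(\cP)=O\bigg(\frac{BL\log n}{\sqrt n}
+\frac{BL\log^{3/2}(n)\sqrt{d\log(1/\delta)}}{n\epsilon}\bigg)
\]
that makes
$O\Big(\min\Big\{\frac{n^2\epsilon^{1.5}}{\log(n)\sqrt{d\log(1/\delta)}},
\frac{n^{3/2}}{\sqrt{\log n}}\Big\}\Big)$ gradient evaluations. If $f$ is also
$\beta$-smooth, the same privacy and accuracy can be had with
$O\big((n+n\beta B/L)\log(n/\delta)\big)$ gradient evaluations.
\end{theorem}

Both terms of the rate are smaller than in \cite{BGM23} by a factor of
$\sqrt{\log n}$. The non-smooth complexity is the same as theirs, and the smooth
complexity saves two logarithmic factors.

The idea is to follow a single vector through the algorithm. A proximal point of
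$F_\cD$ comes with a \emph{residual}, whose norm bounds its gap against all
comparison points at once. With regularization weight $\lambda$, this point can
be estimated privately to within distance $\alpha/\lambda$, where $B\alpha$ is
roughly the target rate. A small weight thus gives a small residual but a poor
estimate, while a weight of $L/B$ gives an estimate good enough to output.
Lemma~\ref{lem:key} shows that doubling the weight and recentering at the
current estimate adds only $O(\alpha^2)$ to the squared residual. Hence
$O(\log n)$ doublings give a small residual and a good estimate together.

Lemma~\ref{lem:key} is deterministic and holds for every sequence of feasible
points. The error of each round can therefore be bounded separately, with no
hypothesis on earlier rounds. We import only the privacy of Gaussian noise
addition and, for the smooth running time, a non-private finite-sum solver;
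\cite{BGM23} imports tools of the same kind.

The proof of Theorem~\ref{thm:main} ends in Section~\ref{sec:dp}.
Section~\ref{sec:blackbox} derives the black-box reduction of \cite{BGM23} from
the same lemma. Appendix~\ref{app:rr} shows that residuals also give a brief
analysis of recursive regularization itself.

\subsection{Related Work}

Without privacy, stochastic approximation attains strong gap $O(1/\sqrt n)$
\cite{NJLS09}. With privacy, the lower bounds for convex minimization
\cite{BST14,BFTT19} show that Theorem~\ref{thm:main} is tight up to logarithmic
factors. The corresponding rate for the weak gap was obtained in
\cite{BG21,YHL22,ZTOH22}. The strong gap result of \cite{BGM23} adapts the
recursive regularization of Allen-Zhu \cite{All18}. The simplest earlier proof
we know of is in the follow-up \cite{BGM24}. It replaces the expected iterates
and the concentration inequality by a stability argument against a fixed
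population saddle point, a device we borrow in Lemma~\ref{lem:sample}. It still
accumulates regularizers, and must keep the starting point of each round close
to that round's solution. That work also treats non-Euclidean norms, which we do
not.

Our algorithm follows the localization template of Feldman, Koren and Talwar
\cite{FKT20} for private convex minimization, which was combined with noisy
gradient methods in \cite{AFKT21,KLL21}. Zhang, Thekumparampil, Oh and He
\cite{ZTOH22} applied the template to SSPs, one player at a time, and bounded
the weak gap. These analyses telescope function values. Our observation is that
if both players are localized together, one can telescope squared residuals, and
these control the strong gap.

The inequality we telescope is an elementary consequence of the firm
nonexpansiveness of resolvents \cite{Roc76}. For exact steps it reduces to the
classical fact that proximal point residuals do not increase \cite{BL78}.
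Residuals of non-private stochastic problems with Lipschitz operators are
studied in, for example, \cite{CL24,Ala26,YL26}. Of these, Yoon and Loizou
\cite{YL26} are closest in spirit. They also use approximate resolvents and bound
a squared residual by a sum of squared errors, by means of an accelerated
dual-anchor iteration.

\section{Preliminaries}\label{sec:prelim}

We work under the assumptions of Theorem~\ref{thm:main}. Write
$\cZ=\cW\times\Theta$, let $\Pi$ be the Euclidean projection onto $\cZ$, and
write points of $\cZ$ as $z=[w,\theta]$. Lipschitzness and smoothness refer to
the variable $z$ and the Euclidean norm. For a distribution $P$ on the data
domain, let $F_P=\E_{x\sim P}f(\cdot,\cdot;x)$. A dataset is identified with its
empirical distribution.

\paragraph{Gap functions.}
For $z=[w,\theta]$ and $u=[w',\theta']$ in $\cZ$, define
\[
h(z,u;x)=f(w,\theta';x)-f(w',\theta;x),\qquad
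H_P(z,u)=\E_{x\sim P}\,h(z,u;x),\qquad
\gap(z)=\max_{u\in\cZ}H_\cD(z,u).
\]
Thus $\Gap(\cA)=\E\,\gap(\cA(S))$. The function $h$ is antisymmetric in $(z,u)$,
satisfies $|h(z,u;x)|\le L\norm{z-u}$, and is $\sqrt2L$-Lipschitz in $z$. In
particular $\gap$ is $\sqrt2L$-Lipschitz.

\paragraph{Residuals.}
Call $v\in\re^d$ a \emph{$P$-residual at $p\in\cZ$} if
\begin{equation}\label{eq:res}
H_P(p,u)\le\ip{v}{p-u}\qquad\text{for all }u\in\cZ.
\end{equation}
If $v,v'$ are $P$-residuals at $p,p'$, then antisymmetry gives
\emph{monotonicity}:
\begin{equation}\label{eq:mono}
\ip{v-v'}{p-p'}\ge H_P(p,p')+H_P(p',p)=0.
\end{equation}
If $v$ is a $\cD$-residual at $p$, then $\gap(p)\le B\norm v$ by
Cauchy--Schwarz, and so
\begin{equation}\label{eq:gapres}
\gap(z)\le B\norm v+\sqrt2L\norm{z-p}\qquad\text{for all }z\in\cZ.
\end{equation}
As usual, a gradient evaluation returns the saddle operator
$g(z;x)=[\nabla_wf(w,\theta;x),-\nabla_\theta f(w,\theta;x)]$, formed from
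subgradients in the non-smooth case, with $\norm{g(z;x)}\le L$. By
convexity-concavity, $G_P(z)=\E_{x\sim P}\,g(z;x)$ is a $P$-residual at $z$.

\paragraph{Proximal points.}
For $\lambda>0$ and a center $c=[w_c,\theta_c]\in\cZ$, let $J_P^\lambda(c)$ be
the unique saddle point over $\cZ$ of the strongly convex, strongly concave
function
\begin{equation}\label{eq:prox}
F_P(w,\theta)+\tfrac\lambda2\norm{w-w_c}^2-\tfrac\lambda2\norm{\theta-\theta_c}^2 .
\end{equation}
At $p=[w_p,\theta_p]=J_P^\lambda(c)$, the optimality conditions of the two
players state that, for all $[w,\theta]\in\cZ$,
\[
F_P(w_p,\theta_p)-F_P(w,\theta_p)\le\lambda\ip{w_c-w_p}{w_p-w},\qquad
F_P(w_p,\theta)-F_P(w_p,\theta_p)\le\lambda\ip{\theta_c-\theta_p}{\theta_p-\theta}.
\]
Adding them shows that
\begin{equation}\label{eq:proxres}
\lambda(c-p)\ \text{ is a $P$-residual at }\ p=J_P^\lambda(c).
\end{equation}
Taking $u=c$ in \eqref{eq:res} gives
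$\lambda\norm{c-p}^2\le-H_P(p,c)\le L\norm{c-p}$, so this residual has norm at
most $L$.

\paragraph{Stability.}
Two datasets are \emph{adjacent} if they differ in one entry. The next lemma is
the only statistical fact we need. Bounds of this form are known
\cite{ZHWZ21,BGM24}, and we include the proof, which is the replace-one argument
of \cite{BE02}.

\begin{lemma}\label{lem:sample}
Fix $c\in\cZ$ and $\lambda>0$.
\begin{enumerate}
\item[(a)] Adjacent datasets $S,S'$ of size $m$ satisfy
$\norm{J_S^\lambda(c)-J_{S'}^\lambda(c)}\le\frac{2L}{\lambda m}$.
\item[(b)] If $S\sim\cD^m$, then
$\E\norm{J_S^\lambda(c)-J_\cD^\lambda(c)}^2\le\frac{3L^2}{\lambda^2m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q=J_S^\lambda(c)$ and $p=J_P^\lambda(c)$. By \eqref{eq:proxres}, we have
$H_P(p,q)\le\lambda\ip{c-p}{p-q}$ and $H_S(q,p)\le\lambda\ip{c-q}{q-p}$. Adding
these and using antisymmetry,
\[
\lambda\norm{q-p}^2\le H_P(q,p)-H_S(q,p).
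\]
For $P=S'$ the right side is at most $\frac{2L}m\norm{q-p}$, which proves (a).
For $P=\cD$ the point $p$ is deterministic. Write $S=(x_1,\dots,x_m)$, and let
$q^i$ be the value of $q$ when $x_i$ is replaced by an independent copy. Then
$q^i$ has the law of $q$ and is independent of $x_i$. By (a),
\[
\E[H_\cD(q,p)-H_S(q,p)]
=\frac1m\sum_{i=1}^m\E\big[h(q^i,p;x_i)-h(q,p;x_i)\big]
\le\sqrt2L\cdot\frac{2L}{\lambda m}\le\frac{3L^2}{\lambda m}.\qedhere
\]
\end{proof}

\paragraph{Differential privacy.}
An algorithm $\cA$ is $(\epsilon,\delta)$-DP if
$\Pr[\cA(S)\in E]\le e^\epsilon\Pr[\cA(S')\in E]+\delta$ for all adjacent $S,S'$
and all events $E$. See \cite{DR14} for background.

\section{From Proximal Steps to the Strong Gap}\label{sec:prox}

Algorithm~\ref{alg:main} is an inexact proximal point method that spends a fresh
block of data on each step. Its weights do not depend on $d$, $\epsilon$ or
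$\delta$.

\begin{algorithm}[h]
\caption{Proximal Point with Doubling Weights: $\cP$}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Dataset $S$ of size $n$, subroutine $\sub$, diameter $B$, Lipschitz
constant $L$.
\STATE Set $T=\lceil\frac12\log_2n\rceil$, $m=\lfloor n/\log_2n\rfloor$ and
$\lambda_t=2^{t-T}L/B$.
\STATE Take disjoint blocks $S_1,\dots,S_T$ of $S$, each of size $m$, and fix
any $z_0\in\cZ$.
\FOR{$t=1$ to $T$}
\STATE $z_t=\sub(S_t,z_{t-1},\lambda_t)$, a point of $\cZ$ approximating
$J_{S_t}^{\lambda_t}(z_{t-1})$.
\ENDFOR
\STATE \textbf{Output:} $z_T$.
\end{algorithmic}
\end{algorithm}

The blocks exist because $T\le\log_2n$. Since $\sqrt n\le2^T<2\sqrt n$, the
first and last weights satisfy
\begin{equation}\label{eq:weights}
\frac{L}{B\sqrt n}<\lambda_1\le\frac{2L}{B\sqrt n},\qquad\lambda_T=\frac LB.
\end{equation}

\paragraph{The subroutine.}
We ask only that $\sub$ land near the empirical proximal point.

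\begin{definition}\label{def:acc}
The subroutine $\sub$ is \emph{$\alpha$-accurate} if
$\E\norm{\sub(S,c,\lambda)-J_S^\lambda(c)}^2\le\alpha^2/\lambda^2$ for every
fixed dataset $S$ of size $m$, center $c\in\cZ$ and weight $\lambda>0$.
\end{definition}

\paragraph{Guarantees of the algorithm.}
Accuracy and privacy both pass from the subroutine to the whole method.

\begin{theorem}\label{thm:reduction}
If $\sub$ is $\alpha$-accurate, then
$\Gap(\cP)\le7B\sqrt{T(\alpha^2+L^2/m)}$. If $\sub$ is $(\epsilon,\delta)$-DP
for every fixed center and weight, then $\cP$ is $(\epsilon,\delta)$-DP.
\end{theorem}

For the analysis, attach to round $t$ its population proximal point, the
residual there, and the rescaled error:
\[
p_t=J_\cD^{\lambda_t}(z_{t-1}),\qquad
v_t=\lambda_t(z_{t-1}-p_t),\qquad
e_t=\lambda_t(z_t-p_t).
\]

\begin{lemma}\label{lem:key}
For any points $z_0,\dots,z_T\in\cZ$ and all $1\le t\le T$,
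\[
\norm{v_t}^2\le4\Big(\frac{L^2}n+\sum_{s=1}^{t-1}\norm{e_s}^2\Big)
\qquad\text{and}\qquad
\gap(z_T)^2\le6B^2\Big(\frac{L^2}n+\sum_{s=1}^{T}\norm{e_s}^2\Big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:proxres}, $v_t$ is a $\cD$-residual at $p_t$. Since
$\lambda_{t+1}=2\lambda_t$, we have $\lambda_{t+1}(p_{t+1}-p_t)=2e_t-v_{t+1}$.
Monotonicity \eqref{eq:mono} therefore gives
\[
0\le2\ip{v_{t+1}-v_t}{2e_t-v_{t+1}}
=\norm{v_t}^2+4\norm{e_t}^2-\norm{v_{t+1}}^2-\norm{v_t+2e_t-v_{t+1}}^2 .
\]
Dropping the last square,
\[
\norm{v_{t+1}}^2\le\norm{v_t}^2+4\norm{e_t}^2 .
\]
The first claim follows because $\norm{v_1}\le\lambda_1B\le2L/\sqrt n$. Next,
\eqref{eq:gapres} and $L=B\lambda_T$ give
$\gap(z_T)\le B(\norm{v_T}+\sqrt2\norm{e_T})$. Using
$(a+b)^2\le\frac32a^2+3b^2$, we get
$\gap(z_T)^2\le B^2(\frac32\norm{v_T}^2+6\norm{e_T}^2)$, so the second claim
follows from the first.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
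Let $q_t=J_{S_t}^{\lambda_t}(z_{t-1})$. The block $S_t$ is independent of
$z_{t-1}$, so Lemma~\ref{lem:sample}(b) applies conditionally on $z_{t-1}$. Hence
\[
\E\norm{e_t}^2\le2\lambda_t^2\,\E\norm{z_t-q_t}^2+2\lambda_t^2\,\E\norm{q_t-p_t}^2
\le2\alpha^2+\frac{6L^2}m .
\]
Lemma~\ref{lem:key} and Jensen's inequality now give
$\Gap(\cP)^2\le42B^2T(\alpha^2+L^2/m)$.

For privacy, a changed entry lies in at most one block $S_t$. It does not affect
$z_{t-1}$, the point $z_t$ is $(\epsilon,\delta)$-DP given $z_{t-1}$, and the
later rounds post-process $z_t$ using unchanged data.
\end{proof}

\section{Private Proximal Steps and the Rate for DP-SSP}\label{sec:dp}

It remains to compute one empirical proximal point privately, which standard
methods do. Fix a dataset $S$ of size $m$, a center $c\in\cZ$ and a weight
$\lambda>0$, and write
\[
q=J_S^\lambda(c),\qquad\rho=\frac{\sqrt{d\log(1/\delta)}}{m\epsilon}.
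\]

\subsection{Noisy gradient steps for the non-smooth setting}

We use the privacy guarantee of the subsampled Gaussian mechanism.

\begin{fact}[{\cite{ACG16,BDRS18}; see \cite[Theorem 3.1]{KLL21}}]\label{fact:sgm}
There is a universal constant $C$ such that, for all integers $m,K\ge1$, the
following procedure is $(\epsilon,\delta)$-DP for an explicit batch size
$b\le C(1+m\sqrt{\epsilon/K})$. For $k=1,\dots,K$, choose a map $\phi_k$ from
data points to vectors of norm at most $L$, based on the earlier answers. Release
its average over a fresh uniformly random set of $b$ of the $m$ entries, plus
independent $\cN(0,\sigma^2I_d)$ noise with
$\sigma=CL\sqrt{K\log(1/\delta)}/(m\epsilon)$.
\end{fact}

The statement in \cite{KLL21} is phrased for gradients, but only the norm bound
matters. It requires $\epsilon<c_1b^2K/m^2$ for a constant $c_1$, and
$b\le m/10$. Take the least $b$ meeting the first condition. If it exceeds
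$m/10$, take $b=m$, in which case the fact is ordinary composition of Gaussian
mechanisms \cite{BS16}.

\begin{lemma}\label{lem:nonsmooth}
There is an $(\epsilon,\delta)$-DP subroutine that is $\alpha$-accurate with
$\alpha=O(L/\sqrt m+L\rho)$ and makes
$O\big(\min\big\{m^2\epsilon^{1.5}/\sqrt{d\log(1/\delta)},\,m^{3/2}\big\}\big)$
gradient evaluations.
\end{lemma}

\begin{proof}
Let $v=\lambda(c-q)$, so that $\norm v\le L$, and let
$K=\lfloor\min\{m,\rho^{-2}\}\rfloor$. If $K=0$, then $\rho>1$ and it suffices to
return $c$. Otherwise, run gradient descent ascent on \eqref{eq:prox} with the
usual step sizes $1/(\lambda k)$:
\[
y_0=c,\qquad
y_k=\Pi\Big(y_{k-1}-\frac{\hat g_k+\lambda(y_{k-1}-c)}{\lambda k}\Big),
\qquad k=1,\dots,K.
\]
Here $\hat g_k$ is the answer of Fact~\ref{fact:sgm} to the query
$g(y_{k-1};\cdot)$. The output $y_K$ is a function of these answers, so it is
private.

Since $\Pi$ is nonexpansive and fixes $q$,
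\[
k\lambda\norm{y_k-q}\le\norm{(k-1)\lambda(y_{k-1}-q)-(\hat g_k-v)} .
\]
Square both sides and take expectations. Given the past, $\hat g_k$ has mean
$G_S(y_{k-1})$, and $\ip{G_S(y_{k-1})-v}{y_{k-1}-q}\ge0$ by \eqref{eq:mono}. The
cross term is therefore nonpositive. Also
$\E\norm{\hat g_k-v}^2\le4L^2+d\sigma^2$, so
\[
k^2\lambda^2\,\E\norm{y_k-q}^2\le(k-1)^2\lambda^2\,\E\norm{y_{k-1}-q}^2+4L^2+d\sigma^2 .
\]
Summing over $k$ gives
\[
\lambda^2\,\E\norm{y_K-q}^2\le\frac{4L^2+d\sigma^2}K=\frac{4L^2}K+C^2L^2\rho^2
=O\Big(\frac{L^2}m+L^2\rho^2\Big).
\]
Finally, $K\le\rho^{-2}\le2m^2\epsilon$, so the cost is
$Kb\le C(K+m\sqrt{\epsilon K})=O(m\sqrt{\epsilon K})$. Substituting
$K\le\rho^{-2}$ and $K\le m$ gives the two stated bounds.
\end{proof}

\subsection{Output perturbation for the smooth setting}

For smooth losses we solve the subproblem to high accuracy and then add noise, as
in \cite{FKT20,ZTOH22,BGM23}. The solver is variance-reduced extragradient. We
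state its guarantee for the monotone finite sum $G_S$ with the $\lambda$-strongly
convex term $\frac\lambda2\norm{\cdot-c}^2$ on $\cZ$.

\begin{fact}[{\cite[Section 4]{AM22}}]\label{fact:vr}
Suppose each $g(\cdot;x)$ is $\beta$-Lipschitz. There is a randomized algorithm
that, from any $y_0\in\cZ$, returns $y\in\cZ$ with
$\E\norm{y-q}^2\le\frac14\norm{y_0-q}^2$ using $O(m+\sqrt m\,\beta/\lambda)$
gradient evaluations in expectation.
\end{fact}

\begin{lemma}\label{lem:smooth}
If $f$ is $\beta$-smooth, there is an $(\epsilon,\delta)$-DP subroutine that is
$\alpha$-accurate with $\alpha=O(L\rho)$ and makes
$O\big((m+\sqrt m\,\beta/\lambda)\log(m/\delta)\big)$ gradient evaluations.
\end{lemma}

\begin{proof}
To make the cost in Fact~\ref{fact:vr} deterministic, abort any run that exceeds
four times the expected cost bound and return $y_0$. This has probability at
most $\frac14$, so a run still halves the mean squared distance to $q$. Let
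$\Delta=L/(\lambda m)$ and recall that $\norm{c-q}\le L/\lambda$. Starting from
$c$, a chain of $\lceil\log_2(4m^2/\delta)\rceil$ runs yields $y$ with
$\E\norm{y-q}^2\le\delta\Delta^2/4$. Output $\Pi(y+\xi)$, where
$\xi\sim\cN(0,\sigma^2I_d)$ and $\sigma=6\Delta\sqrt{\log(3/\delta)}/\epsilon$.
Its mean squared distance to $q$ is at most
$\Delta^2+d\sigma^2=O(L^2\rho^2/\lambda^2)$.

For privacy, let $y,y'$ come from independent executions on adjacent datasets. By
Markov's inequality and Lemma~\ref{lem:sample}(a), $\norm{y-y'}\le4\Delta$ except
with probability $\delta/2$. Since
$\sigma>4\Delta\sqrt{2\log(2.5/\delta)}/\epsilon$, the Gaussian mechanism
\cite[Theorem A.1]{DR14} gives
$\Pr_\xi[y+\xi\in E]\le e^\epsilon\Pr_\xi[y'+\xi\in E]+\delta/2$ for every such
pair and every event $E$. Averaging over $(y,y')$ proves $(\epsilon,\delta)$-DP.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
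Run Algorithm~\ref{alg:main} with the subroutine of Lemma~\ref{lem:nonsmooth} or
Lemma~\ref{lem:smooth}. By Theorem~\ref{thm:reduction}, it is private and has
strong gap $O\big(BL\sqrt T(1/\sqrt m+\rho)\big)$. This is the claimed rate, as
$T=O(\log n)$ and $m=\Theta(n/\log n)$. The non-smooth cost is $T$ times that of
Lemma~\ref{lem:nonsmooth}. For the smooth cost, \eqref{eq:weights} gives
\[
\sum_{t=1}^T\Big(m+\frac{\sqrt m\,\beta}{\lambda_t}\Big)
\le n+\frac{2\sqrt n\,\beta}{\lambda_1}\le n+\frac{2n\beta B}L.\qedhere
\]
\end{proof}

\section{On Black-Box Empirical Solvers}\label{sec:blackbox}

The reduction in \cite{BGM23} accepts any solver with the property below, which
differs from Definition~\ref{def:acc}. We check that Lemma~\ref{lem:key} covers
these solvers too. This section is not needed for Theorem~\ref{thm:main}.

\begin{definition}[\cite{BGM23}]\label{def:rel}
A solver receives a dataset $S$ of size $m$, a $5L$-Lipschitz convex-concave loss
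$f'$ with empirical saddle point $q=[w_q,\theta_q]$, a starting point $z'$ and a
number $\hat D>0$. It has \emph{$\hat\alpha$-relative accuracy} if its output
$z=[w,\theta]$ satisfies
$\E[F'_S(w,\theta_q)-F'_S(w_q,\theta)]\le\hat D\hat\alpha$ whenever
$\E\norm{z'-q}\le\hat D$.
\end{definition}

As in the analysis of \cite{BGM23}, the expectations include any randomness in
the inputs. When $F'_S$ has the form \eqref{eq:prox}, strong convexity and
concavity give
$F'_S(w,\theta_q)-F'_S(w_q,\theta)\ge\frac\lambda2\norm{z-q}^2$. The guarantee
then implies
\begin{equation}\label{eq:rel}
\E\norm{z-q}^2\le2\hat D\hat\alpha/\lambda .
\end{equation}

\begin{theorem}\label{thm:blackbox}
Let $R=64T\hat\alpha+7L\sqrt{T/m}$. Implement round $t$ of
Algorithm~\ref{alg:main} by running a solver with $\hat\alpha$-relative accuracy
on the regularized loss, with $z'=z_{t-1}$ and $\hat D=2R/\lambda_t$. Then
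\[
\Gap(\cP)\le\sqrt3\,BR=O\Big(B\hat\alpha\log n+\frac{BL\log n}{\sqrt n}\Big).
\]
\end{theorem}

\begin{proof}
The regularized losses are $2L$-Lipschitz because $\lambda_tB\le L$. We show by
induction that $\E\norm{e_t}^2\le R^2/(4T)$, noting that also
$L^2/n\le R^2/(4T)$. If the bound holds before round $t$, then
Lemma~\ref{lem:key} gives $\E\norm{v_t}^2\le R^2$. With
$q_t=J_{S_t}^{\lambda_t}(z_{t-1})$, Lemma~\ref{lem:sample}(b) yields
$\lambda_t\E\norm{z_{t-1}-q_t}\le R+L\sqrt{3/m}\le2R$. So $\hat D$ is a valid
distance bound, and \eqref{eq:rel} and Lemma~\ref{lem:sample}(b) give
\[
\E\norm{e_t}^2\le8R\hat\alpha+\frac{6L^2}m\le\frac{R^2}{8T}+\frac{R^2}{8T}.
\]
This completes the induction. By Lemma~\ref{lem:key},
$\Gap(\cP)^2\le6B^2(T+1)R^2/(4T)\le3B^2R^2$.
\end{proof}

\appendix

\section{Recursive Regularization via Residuals}\label{app:rr}

For comparison, we reprove the guarantee of \cite{BGM23} for their own
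algorithm. Nothing above depends on this appendix.

Let $\lambda=\frac{48}B(\hat\alpha+L/\sqrt m)$,
$N=\lfloor\log_2\frac L{B\lambda}\rfloor$ and $\mu_k=2^{k+2}\lambda$. We may assume
$N\ge1$, since otherwise every point has gap at most $BL\le2\lambda B^2$. In round
$t=1,\dots,N$, recursive regularization adds to $f$ one regularizer of weight
$\mu_k$ centered at $z_k$ for each $0\le k<t$. Up to an additive constant, this
is the objective \eqref{eq:prox} with weight and center
\[
\Lambda_t=\sum_{k<t}\mu_k\in[2^{t+1}\lambda,\,2^{t+2}\lambda],\qquad
c_t=\frac1{\Lambda_t}\sum_{k<t}\mu_kz_k\in\cZ .
\]
The regularized loss is $5L$-Lipschitz because $\Lambda_tB\le4L$. The point $z_t$
is the output of a solver with $\hat\alpha$-relative accuracy on a fresh block
$S_t$ of size $m$, started at $z_{t-1}$ with $\hat D_t=2^{1-t}B$. (This is twice
the value in the pseudocode of \cite{BGM23}, so that it is valid in the first
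round for any $z_0$.)

\begin{proposition}[\cite{BGM23}]
The output satisfies
$\E\,\gap(z_N)\le(N+4)\lambda B^2
=O\big(B\hat\alpha\log n+BL\log^{3/2}(n)/\sqrt n\big)$.
\end{proposition}

\begin{proof}
Let $p_t=J_\cD^{\Lambda_t}(c_t)$, $q_t=J_{S_t}^{\Lambda_t}(c_t)$ and
$v_t=\Lambda_t(c_t-p_t)=\sum_{k<t}\mu_k(z_k-p_t)$. Then
\[
(v_{t+1}-v_t)+\Lambda_{t+1}(p_{t+1}-p_t)=\mu_t(z_t-p_t).
\]
By \eqref{eq:mono}, the two terms on the left have nonnegative inner product, so
neither is longer than their sum. Since $\mu_t\le\Lambda_{t+1}$,
\begin{equation}\label{eq:rr}
\norm{v_{t+1}-v_t}\le\mu_t\norm{z_t-p_t},\qquad
\norm{p_{t+1}-p_t}\le\norm{z_t-p_t}.
\end{equation}
Lemma~\ref{lem:sample}(b) gives $\E\norm{q_t-p_t}\le2^{-t}B/48$ for every $t$.
Suppose $\E\norm{z_{t-1}-q_t}\le\hat D_t$, as is true for $t=1$. Then
\eqref{eq:rel} gives $\E\norm{z_t-q_t}^2\le4^{-t}B^2/24$, and hence
$\E\norm{z_t-p_t}\le2^{-t}B/4$. For $t<N$, \eqref{eq:rr} now gives
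\[
\E\norm{z_t-q_{t+1}}\le2\,\E\norm{z_t-p_t}+\E\norm{p_{t+1}-q_{t+1}}\le\hat D_{t+1}.
\]
By induction, $\E\norm{z_t-p_t}\le2^{-t}B/4$ in every round. Summing the first
inequality of \eqref{eq:rr} from $\norm{v_1}\le4\lambda B$ yields
$\E\norm{v_N}\le(N+3)\lambda B$. Finally, \eqref{eq:gapres} and
$2^{-N}\le2B\lambda/L$ give
$\E\,\gap(z_N)\le(N+3)\lambda B^2+\sqrt2L\cdot2^{-N}B/4\le(N+4)\lambda B^2$.
\end{proof}

\end{document}
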